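\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ON}{\mathit{ON}}
\newcommand{\F}{\mathcal{F}}

\title{Online Markov Decoding: A Sum Rule for the Price of Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online decoder with latency $L$ can come within a fraction $O(D/L)$ of the Viterbi score, where $D$ is the effective diameter of the model. This is optimal in the worst case, but the hard input changes with $L$. We determine how slowly the loss can decay on one fixed input or source. For models with $N$ states, we give a decoder, as fast as the Viterbi algorithm, whose relative losses at \emph{all latencies together} sum to $O(D\log N)$ on every input. We prove a sum rule of the same form for finite Markov decision processes whose rewards and transitions are driven by an arbitrary input, and we give matching lower bounds. Consequently no stationary source attains the rate $1/L$, or even $1/(L\log L)$. A decreasing rate can be forced by a stationary source if and only if it is summable.
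\end{abstract}

\section{Introduction}

Speech recognizers, gene finders, taggers and digital receivers all recover a sequence of labels from a stream of observations. In a Markov model of order $n$ with label set $K$, the task is to find
\[
{\bf y}^*\in\arg\max_{\bf y}\sum_{t=1}^T R_t(y_t\mid y_{t-n},\dots,y_{t-1}),
\]
where the reward $R_t$ is determined by the observations and shifted to be nonnegative. Hidden Markov models, maximum entropy Markov models and conditional random fields have this form. The Viterbi algorithm \cite{V} solves the problem exactly, but it may have to read the whole stream before it outputs a label. A decoder has \emph{latency} $L$ if it chooses $y_t$ knowing only $R_1,\dots,R_{t+L}$. Anyone who must pick $L$ wants to know how the loss on their data falls as $L$ grows.

Jayram et al.\ \cite{JKKSS} showed that the best competitive ratio for fully connected first order models is $1+\Theta(1/L)$. Garg and Pichkhadze \cite{GP} treated every order $n$ and diameter $\Delta$. Their Randomized Peek Search loses at most a fraction $(\Delta+n-1)/(L+1)$ of the optimum. The rate $1/L$ also appears throughout online optimization with predictions \cite{LLWA,LGW}. Stronger conclusions are known under assumptions on the model and the data. These include label uncertainty that decreases with latency \cite{NVS}, observation patterns that make the Viterbi paths merge \cite{SBV,LK,LS}, and convexity \cite{WJD}. Without such assumptions the Viterbi path may never stabilize \cite{LS}. For decision processes, recent work compares policies with and without lookahead \cite{MBP,PS}.

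The lower bounds in \cite{JKKSS,GP} build a new input for each $L$. They therefore do not describe the curve that one sees by fixing the data and varying the latency, as in the genome experiment of \cite{GP}. Can one input be hard at every latency? If not, how slowly can its curve decay? Learning theory makes the same distinction between uniform and universal rates \cite{BHMVY}. To our knowledge it has not been resolved for lookahead.

\subsection*{Our contributions}

We show that an input has a finite budget of hardness, which it must divide among the latencies. Summing the known guarantees over $L$ gives a divergent series. For our algorithm, \emph{Survivor Sampling}, the sum is $O(D\log N)$ times the optimum on every input, where $D=\Delta+n-1$ and $N\le|K|^n$. We assume nothing about the rewards except that they are nonnegative.

We then prove the sum rule for Markov decision processes, a setting that \cite{GP} suggests for further study. This needs a different algorithm, \emph{Lazy Posterior Tracking}. Its analysis replaces $\log N$ by the information that the optimal offline state carries about the future input.

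Finally, we show that the budget and the bound $D/L$ are the only limits on hardness. Up to a constant factor, a single stationary ergodic source can force any decreasing curve that obeys both, even against decoders that know the source.

Several ingredients come from earlier work. Random checkpoints and switching at a cheap moment are from \cite{JKKSS,GP}. Staying uniform over the remaining candidates is the idea of marking algorithms \cite{BLS,FKLMSY}, and layerwise entropy is used for graph traversal in \cite{BCC}. Our summation over scales is a form of Carleson's packing argument \cite{C}. Telescoping over scales also drives selective prediction \cite{Dr,QV}. A related entropy budget bounds the memory needed to predict a hidden Markov source \cite{SKLV}, although there it is the source that has few states. Our second algorithm combines posterior sampling \cite{RV}, accounting by offline value gaps \cite{VB}, and the no-trade bands of portfolio theory \cite{DN}.

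\begin{table}[t]
\centering
\caption{Summary of our results. The loss is relative to the optimum in the first row, and per step, for rewards in $[0,1]$, in the others. The lower bounds hold in the models of Theorem~\ref{thm:lower}.}
\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
 & Lower bound & Upper bound\\
\midrule
Decoding, loss summed over $L$ & $\Omega(D\log N)$ & $D(12+48\ln N)$\\
Decision processes, loss summed over $L$ & $\Omega(D\log N)$ & $D(11+32\ln N)$\\
Decoding one stationary source & any summable rate & summable, so $o(1/L)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Overview of our results}

We write $[a,b]$ for the integers from $a$ to $b$. A \emph{state} is a valid tuple of $n$ consecutive labels. A model is then a directed graph on $N$ states with a start state $s_0$. An \emph{input} assigns a reward $R_t(s,s')\ge0$ to each edge at each time $t\in[1,T]$, and we set $R_t=0$ for $t>T$.

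We assume that every state can be reached from every state in exactly $D$ steps. This is the form of ergodicity used in the proofs of \cite{GP}. It holds with $D=\Delta+n-1$ if the label graph has diameter $\Delta$ and self-loops.

Let $\OPT$ be the largest reward of a path, and let $\ON_L$ be the reward of a given decoder with latency $L$. Its \emph{regret} on the input is
\[
\Reg_L=\OPT-\E[\ON_L],
\]
where the expectation is over the decoder's randomness. Its competitive ratio is $1/(1-\Reg_L/\OPT)$.

A \emph{stationary source} is a stationary random sequence of reward tables with entries in $[0,1]$. Its \emph{regret curve} is
\[
r(L)=\lim_{T\to\infty}\frac1T\inf\E[\Reg_L],
\]
where the infimum is over decoders with latency $L$ that know the law of the source. The limit exists (Appendix~\ref{app:stat}), and $r$ is nonincreasing.

Table~\ref{tab} lists our bounds. Section~\ref{sec:ss} presents Survivor Sampling, and Section~\ref{sec:lpt} treats decision processes. Section~\ref{sec:lb} gives the lower bounds and the resulting characterization of regret curves. The main text contains proof sketches, and the supplementary material contains complete proofs.

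\section{Survivor Sampling}\label{sec:ss}

The Viterbi recursion computes the best reward $F_t(s)$ of a path that is in state $s$ at time $t$. It stores one backpointer for each reachable pair $(t,s)$ with $t\ge1$, breaking ties by a fixed rule. The backpointers trace out the \emph{survivor} of $(t,s)$. For $a\le b$, let $A(a,b)$ be the set of states occupied at time $a$ by the survivors that end at time $b$. This set depends only on $R_1,\dots,R_b$.

Following a survivor creates no new loss, so a decoder pays only when it changes survivors. Put $M_t=\max_sF_t(s)$, with $M_t=0$ for $t\le0$. A change that begins at time $u$ costs at most
\[
x_u=M_{u+D}-M_{u-D}.
\]
Our algorithm follows a random survivor, and changes it just often enough to keep its choice uniform.

Let $\ell$ be the largest power of two with $3\ell\le L$. If there is none, or if $\ell<2D$, output any path. Otherwise draw $t_1$ uniformly from $[\ell,2\ell-1]$ and define \emph{checkpoints} $t_k=t_1+(k-1)\ell$. Draw an \emph{anchor} $z_1$ uniformly from $A(t_1,t_1+\ell)$, and start along the survivor of $(t_1,z_1)$. For each checkpoint $t=t_k$, do the following at time $t-\ell$.
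\begin{enumerate}
\item Compute $X=A(t,t+\ell)$, $Y=A(t+\ell,t+2\ell)$ and $Z=A(t,t+2\ell)$. Put $m=\max\{|X|,|Y|\}$. For each $z\in Z$, fix a state $\sigma(z)\in Y$ whose survivor is in $z$ at time $t$.
\item If $z_k\in Z$, then with probability $|X|/m$ \emph{extend}: set $z_{k+1}=\sigma(z_k)$. The survivor of $(t_{k+1},z_{k+1})$ continues the current one.
\item In all other cases \emph{switch}. Draw $z_{k+1}=y\in Y$ with probability proportional to $1/|Y|-\mathbf 1[y\in\sigma(Z)]/m$. Choose $u\in[t-\ell,t-\ell/2-1]$ to minimize $x_u$. Leave the current survivor at time $u$ and join that of $(t_{k+1},z_{k+1})$ at time $u+D$.
\end{enumerate}
These steps read rewards only up to time $t+2\ell$, so the latency is at most $3\ell$. A switch is complete by time $t$, because $D\le\ell/2$.

\begin{theorem}\label{thm:main}
On every input, Survivor Sampling satisfies $\Reg_L\le(12D/L)\,\OPT$ for each $L\ge1$, and
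\[
\sum_{L=0}^\infty\Reg_L\;\le\;D\,(12+48\ln N)\,\OPT .
\]
Beyond the Viterbi recursion, it takes $O(N)$ amortized time per step, given a table of the connecting walks.
\end{theorem}

\begin{proof}(Sketch)
Let $h(a,b)=\ln|A(a,b)|$. The probability of a switch at checkpoint $t$ is at most
\begin{equation}\label{eq:q}
q_\ell(t)=h(t,t+\ell)+h(t+\ell,t+2\ell)-2h(t,t+2\ell).
\end{equation}
After averaging over $t$, these terms telescope over $\ell=1,2,4,\dots$, and $h$ lies between $0$ and $\ln N$. The rewards might still concentrate where switches are likely. Switching at the cheapest time lets us handle this by applying the telescoping bound inside each level set of $x$.
\end{proof}

In particular, on any one input the algorithm can lose a fraction $\epsilon D/L$ at only $O(\epsilon^{-1}\log N)$ of the latencies $L=3,6,12,\dots$, however long the input is.

\section{Lazy Posterior Tracking}\label{sec:lpt}

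We now allow random transitions. A \emph{decision process} has $N$ states, a start state $s_0$, finitely many actions, and an input $W_1,\dots,W_T$ from a finite alphabet of any size. At step $t$ the agent picks an action $a_t$, earns $R(W_t,s_{t-1},a_t)\in[0,1]$, and moves to $s_t\sim P(\cdot\mid W_t,s_{t-1},a_t)$. With latency $L$, it sees its own history and the inputs up to $W_{t+L}$.

The process has \emph{diameter} $D$ if, for any $D$ known inputs and any states $s,s'$, some policy goes from $s$ to $s'$ in exactly $D$ steps with probability at least $1/2$. This covers Markov decoding and finite task systems with bounded costs. By Markov's inequality, it also covers processes with fixed transitions, a waiting action in every state, and optimal expected hitting times at most $D/2$.

Here $\OPT$ is the expected reward of an optimal policy that knows the whole input but not the outcomes of future transitions. Fix such a policy, and call its states and actions $s^*_t$ and $a^*_t$.

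There are no survivors in this setting. Suppose first that the input is random with a known law. Our agent imitates the posterior law of the optimal policy, and refreshes that posterior every $\ell$ steps. It also computes the law $\mu$ of its own state. After a refresh, it relocates only the mass by which $\mu$ exceeds \emph{twice} the posterior law of $s_t^*$. Appendix~\ref{app:mdp} gives the full description.

\begin{theorem}\label{thm:mdp}
For every decision process with diameter $D$ and every law of the input, Lazy Posterior Tracking satisfies
\[
\sum_{L=0}^\infty\E[\Reg_L]\;\le\;11DT+32D\sum_{t=1}^{T-1}I\big(s_t^*;W_{[t+1,T]}\,\big|\,W_{[1,t]}\big)\;\le\;DT\,(11+32\ln N).
\]
Moreover, there are randomized policies, one for each latency, that satisfy $\sum_L\Reg_L\le DT(11+32\ln N)$ on every input of length $T$.
\end{theorem}

\begin{proof}(Sketch)
Tracking the posterior exactly would cost the total variation of each update. This can be the square root of the information gained, and square roots do not telescope. The slack factor of two makes the cost linear in the information. Because offline value gaps are nonnegative, the slack at most doubles the remaining loss. Both terms then telescope over $\ell$. The statement for individual inputs follows from the minimax theorem.
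\end{proof}

The last assertion is an existence statement. Unlike Theorem~\ref{thm:main}, it does not come with an efficient algorithm.

\section{Lower Bounds}\label{sec:lb}

We show that a source can spend its budget in any way that the upper bounds allow.

\begin{theorem}\label{thm:lower}
The following holds with an absolute constant $c>0$ in each of these models:
\begin{enumerate}
\item[(a)] the fully connected model of order $n$ on $|K|\ge2$ labels, where $N=|K|^n$ and $D=n$;
\item[(b)] for any $D\ge1$ and $N\ge\max\{2,D^2\}$, a suitable first order model with at most $N$ states and connecting walks of length $D$.
\end{enumerate}
Let $f\ge0$ be nonincreasing, with
\[
f(L)\le\frac{D}{L+D}\quad\text{for all }L\ge0,\qquad\sum_{L=0}^\infty f(L)\le D\ln N .
\]
Then some stationary ergodic source with rewards in $\{0,1\}$ has $r(L)\ge c\,f(L)$ for all $L\ge0$.
\end{theorem}

\begin{proof}(Sketch)
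The state stores $\Omega(\log N)$ bits. Each bit is repeatedly set, locked for an epoch, and then compared with a fresh coin. Correcting a wrong guess costs $\Omega(D)$. A bit can keep one time scale hard at any moment, so we schedule the scales on the bits in the proportions prescribed by $f$.
\end{proof}

\begin{corollary}\label{cor}
In every model, the regret curve of every stationary source satisfies
\[
r(L)\le\frac{13D}{L+D},\qquad\sum_{L=0}^\infty r(L)\le D(12+48\ln N),\qquad\lim_{L\to\infty}L\,r(L)=0 .
\]
In the models of Theorem~\ref{thm:lower}, the supremum of $\sum_Lr(L)$ over stationary sources is $\Theta(D\log N)$. In these models, a nonincreasing $f\ge0$ is $O(r)$ for the curve $r$ of some stationary source if and only if $\sum_Lf(L)<\infty$.
\end{corollary}

For example, no stationary source has $r(L)=\Omega(1/(L\log L))$. For each $\epsilon>0$, however, some source for a two-state model has $r(L)=\Theta(1/(L\log^{1+\epsilon}L))$.

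Averaging over the hard source shows that the sums in Theorems~\ref{thm:main} and~\ref{thm:mdp} are optimal up to constants, as functions of $N\ge D^2$ and $D$. We have not determined the optimal sum for each individual graph, or for each pair $(n,\Delta)$ with $\Delta\gg n\gg1$. Note also that the sum rule improves on the bound $D/L$ only over ranges of latency that span more than about $\log N$ doublings. Theorem~\ref{thm:lower} shows that this is unavoidable.

\clearpage
\appendix
\section*{Supplementary Material}

We prove the results in the order in which they were stated. The letter $\ell$ always denotes a power of two.

\section{Survivor Sampling}

Fix an input. A prefix of a survivor is a survivor. Hence, for $a\le b\le c$, we have $A(a,c)\subseteq A(a,b)$, and following backpointers maps $A(b,c)$ onto $A(a,c)$. In the notation of the algorithm, $Z\subseteq X$, and $\sigma:Z\to Y$ exists and is injective. In particular, $q_\ell(t)=\ln(|X||Y|/|Z|^2)\ge0$.

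\begin{lemma}\label{lem:couple}
Given $t_1$, each anchor $z_k$ is uniform on $A(t_k,t_k+\ell)$. The probability of a switch at checkpoint $t$ is at most $q_\ell(t)$.
\end{lemma}
\begin{proof}
Suppose that $z_k$ is uniform on $X$. Extension puts mass $1/m\le1/|Y|$ on each point of $\sigma(Z)$. A switch supplies exactly the mass that is missing from the uniform law on $Y$, so $z_{k+1}$ is uniform. The switch has probability $1-|Z|/m\le\ln(m/|Z|)\le q_\ell(t)$.
\end{proof}

\begin{lemma}\label{lem:cost}
In every run, $\OPT-\ON_L$ is at most the sum of $x_u$ over the times $u$ at which a switch begins. Also $x_u\ge0$, $x_u=0$ for $u\ge T+D$, and $\sum_{u\ge0}x_u\le2D\cdot\OPT$.
\end{lemma}
\begin{proof}
The sequence $M_t$ is nondecreasing and equals $\OPT$ for $t\ge T$. Each increment $M_t-M_{t-1}$ occurs in at most $2D$ of the $x_u$. This proves the claims about $x$.

Every reachable pair $(t,s)$ satisfies
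\begin{equation}\label{eq:F}
M_{t-D}\le F_t(s)\le M_t .
\end{equation}
For $t\ge D$, the first inequality follows by extending a best path of length $t-D$ to $s$. For $t<D$ it is trivial.

Define the \emph{deficit} at time $t$ to be $F_t(s_t)$ minus the reward collected so far, where $s_t$ is the decoder's state. It starts at $0$ and is constant while the decoder follows a survivor. By \eqref{eq:F} and nonnegativity of the rewards, a switch raises it by at most
\[
F_{u+D}(s_{u+D})-F_u(s_u)\le x_u .
\]
At a checkpoint $t\ge T+D$, \eqref{eq:F} gives $F_t(s_t)=\OPT$, so the deficit equals $\OPT-\ON_L$.
\end{proof}

The next lemma bounds the switching probabilities at all scales together.

\begin{lemma}\label{lem:pack}
If $J$ is a set of $w$ consecutive nonnegative times, then $\sum_{\ell\le w}\sum_{t\in J}q_\ell(t)\le4w\ln N$.
\end{lemma}
\begin{proof}
Rewrite \eqref{eq:q} as
\[
q_\ell(t)=2\big[h(t,t+\ell)-h(t,t+2\ell)\big]+\big[h(t+\ell,t+2\ell)-h(t,t+\ell)\big].
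\]
For fixed $t$, the first bracket telescopes over $\ell$ to at most $\ln N$. It therefore contributes at most $2w\ln N$ in total.

For fixed $\ell$, put $\psi(t)=h(t,t+\ell)$, which lies between $0$ and $\ln N$. The second bracket sums over $t\in J$ to
\[
\sum_{t\in J+\ell}\psi(t)-\sum_{t\in J}\psi(t)\le\ell\ln N .
\]
The powers of two up to $w$ sum to less than $2w$, which completes the proof.
\end{proof}

For $t\ge\ell\ge2$, let $\underline x_\ell(t)$ be the minimum of $x_u$ over the window $[t-\ell,t-\ell/2-1]$.

\begin{lemma}\label{lem:weighted}
$\displaystyle\sum_{\ell\ge2}\sum_{t\ge\ell}q_\ell(t)\,\underline x_\ell(t)\le8\ln N\sum_{u\ge0}x_u$.
\end{lemma}
\begin{proof}
Fix $\lambda>0$ and split the finite set $\{u\ge0:x_u>\lambda\}$ into maximal runs of consecutive times. If $\underline x_\ell(t)>\lambda$, then the window of $(\ell,t)$ lies in one run, say $[a,a+w-1]$. This forces $\ell\le2w$ and $t\in[a+1,a+2w]$. Since $q\ge0$, Lemma~\ref{lem:pack} bounds the sum of $q_\ell(t)$ over these pairs by $8w\ln N$. Summing over the runs gives
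\[
\sum_{\ell,t}q_\ell(t)\,\mathbf 1[\underline x_\ell(t)>\lambda]\le8\ln N\cdot|\{u\ge0:x_u>\lambda\}| .
\]
Now integrate over $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho_\ell$ be the regret at scale $\ell\ge2D$. Each $t\ge\ell$ is a checkpoint with probability $1/\ell$. By Lemmas~\ref{lem:couple} and~\ref{lem:cost},
\begin{equation}\label{eq:rho}
\ell\rho_\ell\le\sum_{t\ge\ell}\min\{1,q_\ell(t)\}\,\underline x_\ell(t).
\end{equation}
Scale $\ell$ serves the $3\ell$ latencies in $[3\ell,6\ell-1]$. The least admissible scale is below $4D$. So the latencies served by no scale are all below $12D$, and each has regret at most $\OPT$.

Since $\underline x_\ell(t)\le x_{t-\ell}$, \eqref{eq:rho} gives $\rho_\ell\le(2D/\ell)\OPT$. This proves the first bound.

By \eqref{eq:rho} and Lemma~\ref{lem:weighted}, $\sum_\ell\ell\rho_\ell\le16D\ln N\cdot\OPT$. Therefore
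\[
\sum_L\Reg_L\le12D\cdot\OPT+\sum_\ell3\ell\rho_\ell\le D(12+48\ln N)\,\OPT .
\]
Finally, $X,Y,Z$ and $\sigma$ are found by following $O(\ell N)$ backpointers once every $\ell$ steps.
\end{proof}

\section{Lazy Posterior Tracking}\label{app:mdp}

Given the whole input, let $V_t(s)$ be the optimal expected reward from state $s$ over the steps $t+1,\dots,T$. Thus $V_T=0$ and $V_0(s_0)=\OPT$. The \emph{gaps}
\[
g_t(s,a)=V_{t-1}(s)-R(W_t,s,a)-\sum_{s'}P(s'\mid W_t,s,a)V_t(s')
\]
are nonnegative by the Bellman equation.

A \emph{jumping policy} may relocate to any state just before an action. We first show how to remove the jumps.

\begin{lemma}\label{lem:chase}
For every jumping policy with latency $L$, there is an ordinary policy with latency $L+D$ whose expected reward, on each input, is smaller by at most $2D$ times the expected number of jumps. Also, $|V_t(s)-V_t(s')|\le2D$ for all $t,s,s'$.
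\end{lemma}
\begin{proof}
The agent runs a virtual copy of the jumping policy. While the two are together, it plays the copy's action and passes the real transition to the copy.

When a jump separates them, the agent simulates the copy for the next $D$ steps, drawing the transitions privately. The extra latency makes this possible. It then tries to reach the copy's resulting state in $D$ steps, and repeats the procedure until it succeeds. If fewer than $D$ steps remain, it acts arbitrarily.

Each transition of the copy is a fresh draw from the correct kernel, so the copy has the law of the jumping policy. Each attempt succeeds with conditional probability at least $1/2$. A separation therefore lasts at most $2D$ steps in expectation, and it loses at most $1$ per step. There are no more separations than jumps.

For the last claim, apply the same argument with full knowledge of the input to the policy that jumps from $s$ to $s'$ at time $t$ and then plays optimally.
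\end{proof}

\paragraph{The lazy update.}
For probability vectors $\mu$ and $\nu$ on the states, define the \emph{excess} $e(\mu,\nu)=\sum_s(\mu(s)-2\nu(s))_+$. The lazy update removes the excess from $\mu$ and redistributes it in proportion to $(\nu-\mu)_+$. Since
\[
e(\mu,\nu)\le\sum_s(\mu(s)-\nu(s))_+=\sum_s(\nu(s)-\mu(s))_+,
\]
no receiving state rises above $\nu$. The result $\mu'$ thus satisfies $\mu'\le2\nu$.

An agent whose state has law $\mu$ can implement the update by jumping from $s$ with probability $(1-2\nu(s)/\mu(s))_+$. Its overall probability of jumping is $e(\mu,\nu)$.

We pay for jumps with the potential $\Phi(\mu,\nu)=\sum_s\phi(\mu(s),\nu(s))$, where
\[
\phi(m,v)=\begin{cases}0,& m\le v,\\[2pt] (m-v)^2/(2v),& v<m<2v,\\[2pt] m-3v/2,& m\ge2v.\end{cases}
\]
Note that $\Phi\ge0$ and $\Phi(\nu,\nu)=0$. Let $H$ denote entropy in nats.

\begin{lemma}\label{lem:lazy}
(i) $\Phi(\mu Q,\nu Q)\le\Phi(\mu,\nu)$ for every stochastic matrix $Q$.

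(ii) Fix $\mu$ and $\nu$. Let $\nu'$ be a random probability vector with mean $\nu$, and let $\mu'$ be the lazy update of $\mu$ with respect to $\nu'$. Then
\[
\E\big[e(\mu,\nu')+\Phi(\mu',\nu')\big]\le\Phi(\mu,\nu)+4\big(H(\nu)-\E H(\nu')\big).
\]
\end{lemma}
\begin{proof}
(i) The function $\phi$ is the perspective of the convex function $\phi(\cdot,1)$, extended continuously to $v=0$. It is therefore convex and positively homogeneous, and hence subadditive. So
\[
\phi\big((\mu Q)(s'),(\nu Q)(s')\big)\le\sum_sQ(s,s')\,\phi(\mu(s),\nu(s)).
\]
Sum over $s'$.

(ii) The update removes mass where $\phi$ has slope $1$ in $m$, and adds it where $\phi$ stays $0$. Hence
\[
e(\mu,\nu')+\Phi(\mu',\nu')=\Phi(\mu,\nu').
\]
For fixed $m$, the function $\phi(m,\cdot)$ is continuous for $v\ge0$ and continuously differentiable for $v>0$. Its second derivative is $m^2/v^3\le4/v$ when $m/2<v<m$, and $0$ when $v<m/2$ or $v>m$. So $4v\ln v-\phi(m,v)$ is convex in $v$. By Jensen's inequality,
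\[
\E\,\phi(\mu(s),\nu'(s))-\phi(\mu(s),\nu(s))\le4\big(\E[\nu'(s)\ln\nu'(s)]-\nu(s)\ln\nu(s)\big).
\]
Sum over $s$.
\end{proof}

\paragraph{The algorithm.}
Let $\F_u$ be generated by $W_1,\dots,W_{\min\{u,T\}}$, and let $\nu_t^u$ be the law of $s_t^*$ given $\F_u$. Fix a scale $\ell\ge1$. Draw $t_1$ uniformly from $[1,\ell]$, and cut the steps into blocks that end at $t_1,t_1+\ell,t_1+2\ell,\dots$. The process stops after step $T$. The block ends below $T$ are the \emph{checkpoints}. Consider the following jumping policy.
\begin{itemize}
\item At a step $i$ in the block that ends at $t$, an agent in state $s$ plays $a$ with probability $\Pr(a_i^*=a\mid s^*_{i-1}=s,\F_{t+\ell})$. It plays arbitrarily if the conditioning event is null.
\item At a checkpoint $t$, it applies the lazy update with respect to $\nu_t^{t+2\ell}$ to the law of its own state.
\end{itemize}
The law of its own state is taken conditionally on the input and $t_1$. On arrival at $t$, this law depends only on $t_1$ and $\F_{t+\ell}$, so the agent can compute it. The policy has latency at most $2\ell$.

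For $L\in[2\ell+D,4\ell+D-1]$, Lazy Posterior Tracking is the ordinary policy obtained from this one by Lemma~\ref{lem:chase}. For $L<D+2$ it acts arbitrarily.

\begin{proof}[Proof of Theorem~\ref{thm:mdp}]
Fix $\ell$ and $t_1$. Put
\[
H_t(\ell)=H(s_t^*\mid\F_{t+\ell}),\qquad C_t(\ell)=\E\langle\nu_t^{t+\ell},V_t\rangle .
\]
Until we average over $t_1$, sums over $t$ run over the checkpoints.

For a step $i$ in the block that ends at $t$, let $\bar\nu_i$ be the law of $(s^*_{i-1},a_i^*)$ given $\F_{t+\ell}$. Let $\bar\mu_i$ be the law of the jumping policy's state and action at that step, given the input. Since $W_i$ is $\F_{t+\ell}$-measurable, the agent's transition matrix at step $i$ carries $\nu_{i-1}^{t+\ell}$ to $\nu_i^{t+\ell}$. So, within a block, the agent's law and the posterior evolve by the same matrices. They agree at time $0$, and each lazy update makes the first at most twice the second. It follows that
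\begin{equation}\label{eq:dom}
\bar\mu_i\le2\bar\nu_i\qquad\text{for all }i.
\end{equation}

\emph{Number of jumps.} Track the potential of the agent's law relative to the current posterior. It starts at $0$, and by Lemma~\ref{lem:lazy}(i) it does not grow within a block. At checkpoint $t$ the posterior changes from $\nu_t^{t+\ell}$ to $\nu_t^{t+2\ell}$, and $\E[\nu_t^{t+2\ell}\mid\F_{t+\ell}]=\nu_t^{t+\ell}$. Apply Lemma~\ref{lem:lazy}(ii) conditionally on $\F_{t+\ell}$, and sum over $t$. Since $\Phi\ge0$, the expected number $J$ of jumps satisfies
\begin{equation}\label{eq:jumps}
J\le4\sum_t\big(H_t(\ell)-H_t(2\ell)\big).
\end{equation}

\emph{Reward.} Let $\bar\lambda_i$ be any sequence of state-action laws that starts at $s_0$ and obeys the transition kernel within each block. Let $\lambda_t^-$ and $\lambda_t^+$ be its state laws just before and just after checkpoint $t$. Telescoping the definition of the gaps gives, on each input,
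\begin{equation}\label{eq:id}
\OPT-\sum_i\langle\bar\lambda_i,R(W_i,\cdot,\cdot)\rangle=\sum_i\langle\bar\lambda_i,g_i\rangle-\sum_t\langle\lambda_t^+-\lambda_t^-,V_t\rangle .
\end{equation}
First take $\bar\lambda=\bar\nu$. The left side has mean zero by the tower property, because $\bar\nu_i$ conditions on $W_i$. Hence
\begin{equation}\label{eq:gap}
\E\sum_i\langle\bar\nu_i,g_i\rangle=\sum_t\big(C_t(2\ell)-C_t(\ell)\big).
\end{equation}
Now take $\bar\lambda=\bar\mu$. By \eqref{eq:dom} and $g_i\ge0$, the first sum on the right of \eqref{eq:id} has mean at most twice \eqref{eq:gap}. By Lemma~\ref{lem:chase}, the second sum has mean at least $-2DJ$. Removing the jumps costs at most another $2DJ$.

\emph{Summing over scales.} Each $t\in[1,T-1]$ is a checkpoint with probability $1/\ell$. Using \eqref{eq:jumps}, the expected regret $\rho_\ell$ of the ordinary policy satisfies
\[
\ell\rho_\ell\le\sum_{t=1}^{T-1}\Big[2\big(C_t(2\ell)-C_t(\ell)\big)+16D\big(H_t(\ell)-H_t(2\ell)\big)\Big].
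\]
Both differences vanish for $\ell\ge T$, and both telescope over $\ell=1,2,4,\dots$. We have $C_t(T)-C_t(1)\le2D$ by Lemma~\ref{lem:chase}. We also have $H_t(1)-H_t(T)\le I_t\le\ln N$, where $I_t=I(s_t^*;W_{[t+1,T]}\mid W_{[1,t]})$. Thus
\[
\sum_\ell\ell\rho_\ell\le4DT+16D\sum_{t=1}^{T-1}I_t .
\]
Scale $\ell$ serves $2\ell$ latencies. The remaining $D+2\le3D$ latencies have regret at most $T$ each. So $\sum_L\E[\Reg_L]\le11DT+32D\sum_tI_t$.

\emph{Individual inputs.} Consider the following finite zero-sum game. One player picks a deterministic history-dependent policy for each latency $L<T$, the other picks an input, and the payoff is $\sum_{L<T}\Reg_L$. Randomized policies are mixtures of deterministic ones. So we have shown that every mixed strategy of the second player has a reply with payoff at most $DT(11+32\ln N)$. By von Neumann's minimax theorem, one mixed strategy of the first player achieves this against every input. For $L\ge T$ we use the offline optimum.
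\end{proof}

\section{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We group time into \emph{rounds} of $p$ steps. In round $k$ a path represents a word $b_k\in\{0,1\}^B$. The source specifies a set $\mathcal A_k$ of \emph{allowed} pairs $(b_{k-1},b_k)$.

\emph{The models.} In case (a), let $p=\max\{1,\lfloor(n+1)/3\rfloor\}$ and $B=\lfloor p\log_2|K|\rfloor$. A fixed surjection maps the $p$ labels of round $k$ to $b_k$. If $n=1$, round $k$ pays $\mathbf 1[(b_{k-1},b_k)\in\mathcal A_k]$. If $n\ge2$, each step of round $k+1$ pays this amount. The reward then depends only on the last $3p\le n+1$ labels, as required.

In case (b) with $D<6$, use case (a) with $n=1$ and $|K|=N$. For $D\ge6$, let $p=\lfloor D/3\rfloor\ge2$ and $B=\lfloor\log_4(N/p)\rfloor$. The states are the triples $(b,b',i)$ with $b,b'\in\{0,1\}^B$ and $i\in[1,p]$. The edges are the self-loops and
\[
(b,b',i)\to(b,b',i+1)\quad(i<p),\qquad(b,b',p)\to(b',b'',1)\quad(\text{all }b'').
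\]
There are at most $N$ states. All distances are less than $3p$, so the loops give connecting walks of length exactly $D$. The $i$th step of round $k$ pays $1$ if it ends in a state $(b,b',i)$ with $(b,b')\in\mathcal A_k$, and it pays $0$ otherwise.

In every case $D/5\le p\le D$, $B\ge1$ and $B\ge\frac18\log_2N$. For the last graph, this uses $N/p\ge\sqrt N\ge6$. After dividing $f$ by $40$, we may therefore assume that
\[
f(L)\le\frac p{L+p},\qquad\sum_Lf(L)\le pB .
\]

\emph{Assigning scales to bits.} For $j\ge0$, let $L_j=(2^j-1)p$ and $\alpha_j=2^jf(L_j)\le1$. For $j\ge1$ there are $2^{j-1}p$ latencies in $[L_{j-1}+1,L_j]$. Since $f$ is nonincreasing,
\[
\sum_j\alpha_j\le1+\frac2p\sum_Lf(L)\le3B .
\]
Assign $j=0,1,\dots$ in turn to the bit with the least total weight $\alpha$ so far. That least weight never exceeds $3$, so every bit ends with weight at most $4$.

\emph{The source.} Each bit divides the rounds into \emph{epochs} by an independent stationary renewal process. For each $j$ assigned to the bit, epochs of length $2^{j+2}$ cover a fraction $\alpha_j/5$ of the rounds. Epochs of length $1$ cover the remaining fraction, which is at least $1/5$. To obtain these fractions, draw each epoch length with probability proportional to its fraction divided by its length.

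Each epoch has an independent fair coin. A pair is allowed in round $k$ if every bit obeys two rules:
\begin{itemize}
\item The bit does not change, unless $k$ is the first round of its epoch.
\item In the last round of an epoch of length greater than $1$, the bit equals the coin.
\end{itemize}
Finally, shift the rounds by a uniform number of steps in $[0,p-1]$.

The length, age and coin of a bit's current epoch form an irreducible, aperiodic, positive recurrent Markov chain. The source is a function of the product of these chains, slowed down by the factor $p$. It is therefore stationary and ergodic.

The path that sets every bit to the coin of its current epoch earns $1$ at every step. The offline optimum can join it in $D$ steps, so $\OPT\ge T-D$.

\emph{The loss in one epoch.} Let $L_j\le L<L_{j+1}$, and consider an epoch of length $2^{j+2}$. We may reveal the shift and all epoch boundaries to the decoder. Since $\lceil L/p\rceil+2\le2^{j+2}$, everything it sees or does through the first round of the epoch is independent of this epoch's coin.

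In the fully connected models, the bit chosen in the first round differs from the coin with probability $1/2$. Some pair in the epoch is then not allowed, which loses $p$.

In the graph of triples, suppose that at most $p-2$ steps of the epoch are unpaid. Then each round contains a paid step, and successive paid steps are $d<p$ steps apart. The number of non-loop moves between two such steps is at most $d$ and is congruent to $d$ modulo $p$, so it equals $d$. Thus, from the first paid step to the last, the path runs through one allowed pair per round, and successive pairs match. The relevant bit of $b'$ at the first paid step, which lies in the first round, must then equal the coin. This has probability at most $1/2$. Otherwise at least $p-1\ge p/2$ steps are unpaid.

In both cases the epoch loses at least $p/4$ in expectation. Different epochs of one bit charge disjoint steps, and epochs of this length occur at rate $\alpha_j/(5p\,2^{j+2})$ per step. Hence
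\[
r(L)\ge\frac p4\cdot\frac{\alpha_j}{5p\,2^{j+2}}=\frac{f(L_j)}{80}\ge\frac{f(L)}{80}.
\]
This proves the theorem with $c=1/3200$.
\end{proof}

\section{Stationary sources}\label{app:stat}

We first check that the regret curve is well defined. Let $G(T)$ be the best expected reward over $T$ steps, either offline or at a fixed latency. For $T\ge D$, we can replace the last $D$ steps of a decoder by a walk to $s_0$ and then restart. By stationarity,
\[
G(T+T')\ge G(T)+G(T')-D .
\]
Fekete's lemma shows that $G(T)/T$ converges, so the limit $r(L)$ exists.

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $\OPT\le T$. Theorem~\ref{thm:main} gives $r(L)\le\min\{1,12D/L\}\le13D/(L+D)$. It also bounds every finite partial sum of $r$ by $D(12+48\ln N)$. Since $r$ is nonincreasing and summable,
\[
L\,r(L)\le2\sum_{L'\ge L/2}r(L')\longrightarrow0 .
\]

For the lower bound on the sum, apply Theorem~\ref{thm:lower} with $f(L)=D/(3(L+D))$ for $L<D(N-1)$ and $f(L)=0$ afterwards. The sum of this $f$ lies between $\frac13D\ln N$ and $D\ln N$.

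If $f=O(r)$, then $f$ is summable because $r$ is. Conversely, if $f$ is nonincreasing and summable, then $(L+1)f(L)$ is bounded. A positive multiple of $f$ therefore meets the hypotheses of Theorem~\ref{thm:lower}.
\end{proof}

It remains to justify the two-state example. Take $p=B=1$ in the construction above, and let $f(L)$ be a small multiple of $1/((L+2)\ln^{1+\epsilon}(L+2))$. Consider the decoder that sets its bit, whenever it is free to do so, to the next coin it can see. It loses nothing in epochs of length at most $L+1$, and at most $1$ in each longer epoch. Hence
\[
\frac{f(L)}{80}\le r(L)\le\frac1{20}\sum_{j:\,2^{j+2}>L+1}f(2^j-1)=O(f(L)).
\]

\end{document}
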